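# Optimal Rates for Doubly Inhomogeneous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline reinforcement learning when the dynamics vary both over time and across subjects. Hu et al. (2022) showed that, under conditions on the signal strengths, one can recover the most recent "data rectangles" of constant dynamics and match the regret of an oracle that knows them. We weaken their signal conditions by polynomial factors, sharpen their change point and regret bounds, and prove that the resulting orders are optimal. We then show that the rectangle oracle can be outperformed. In a cluster of $n$ subjects, one can attain the rate of the rectangle that remains after deleting the $\sqrt n$ subjects who changed most recently, without identifying them. The order $\sqrt n$ cannot be increased. Finally, we bound the regret with no separation condition, no initial estimator and no knowledge of the number of clusters.

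## 1 Introduction

Reinforcement learning (RL) seeks decision rules that maximise long-run reward. Most of its statistical theory takes the dynamics to be the same at all times and for all subjects. In mobile health neither premise is safe: users become accustomed to prompts, and different users respond to them differently.

Hu et al. (2022) call such environments *doubly inhomogeneous*. They observe $N$ subjects up to time $T$ and group them by their current dynamics. Each cluster, together with the period since the last change of any of its members, forms a *data rectangle*. Their algorithm alternates between clustering and change point detection, and then learns one policy per rectangle. Their Theorem 1 bounds the error of the estimated rectangles, and their Theorem 2 bounds the regret.

These results leave three questions open. Are the rates and signal conditions optimal? Is the rectangle the right benchmark, given that a single subject can shorten it for a whole cluster? What regret is attainable when the rectangles cannot be recovered? This paper addresses all three.

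### 1.1 Contributions

1. **Methodologically**, we introduce two estimators of the current dynamics. The first pools stopped likelihood ratios, which limits the influence of subjects who changed recently. The second bins subjects on one block of time, pools them on another, and selects the block length on a third.

2. **Theoretically**, we prove four finite-sample results.
   - Theorem 1 recovers the rectangles. In the regime of Hu et al., its conditions and rates are optimal up to constants (Table 1).
   - Theorem 2 bounds each subject's regret with no condition on the size of the changes. The bound can be smaller than that of the rectangle oracle by a factor of order $\sqrt T$.
   - Theorem 3 bounds the average regret with no signal condition of either kind.
   - Theorem 4 gives the corresponding lower bounds.

Our guarantees concern the algorithms of Section 3, which differ from that of Hu et al. In particular, we plan in the fitted transition model instead of running fitted Q-iteration. This removes their assumptions on the Q-function class, but requires a known reward function, as in their application.

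### 1.2 Related work

The relevant literature falls into three groups.

1. **Doubly inhomogeneous models.** We know of no improvement on the bounds of Hu et al. for policy learning. Bian et al. (2025) study policy evaluation under a different model. Okui and Wang (2021) consistently estimate groups and group-specific breaks in linear panels.

2. **Singly inhomogeneous models.** In RL, Li et al. (2022) treat change points and Chen et al. (2024) treat latent groups. Kausik et al. (2023) and Lee et al. (2026) cluster trajectories with time-invariant dynamics, the latter at near-optimal rates. Dzemski and Okui (2021) show that root-$NT$ estimation of group means can survive some misclassification. For a univariate mean, optimal change point localisation is due to Verzelen et al. (2023).

3. **Robust and adaptive pooling.** Qiao and Valiant (2018) and Duan and Wang (2023) pool batches of independent observations when some batches are corrupted. In Gaussian location models, the parametric rate is known to tolerate order $\sqrt n$ outliers and no more; see Kotekal and Gao (2024). Theorems 2 and 4(d) establish this threshold for controlled, dependent trajectories with unknown subject-specific change points. Huang and Wang (2023) and Han et al. (2024) choose look-back windows and models by pairwise comparisons.

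We also borrow several classical ideas: stopping and censoring likelihood ratios (Wald, 1945; Huber, 1965), estimation and selection by pairwise tests (Birgé, 2006), and the method of Lepskii (1991). Grouping subjects by preliminary individual estimates follows Bonhomme et al. (2022).

### 1.3 Organisation of the paper

Section 2 gives the model, Section 3 the algorithms and Section 4 the theorems. All proofs are in the Appendix.

## 2 Preliminaries: the model and its assumptions

### 2.1 Data, clusters and regret

***Data.*** We observe independent trajectories $(S_{i,t},A_{i,t})_{0\le t\le T}$, $1\le i\le N$, with a standard Borel state space and finitely many actions. The reward $R_{i,t}$ is a known function of $(S_{i,t},A_{i,t},S_{i,t+1})$, bounded in absolute value by $R_{\max}$.

Let $\mathcal F_{i,t}$ be generated by the states and actions of subject $i$ up to time $t$, and let it be trivial for $t<0$. The transition leading to $S_{i,t}$ has *age* $T-t+1$.

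**Assumption 1 (Local stationarity).** For each $i$ there are $\theta_i\in\Theta$ and a largest $\tau_i\in\{1,\dots,T\}$ such that, for $T-\tau_i<t\le T$, the conditional density of $S_{i,t}$ given $\mathcal F_{i,t-1}$ is $p(\cdot\mid S_{i,t-1},A_{i,t-1};\theta_i)$.

***Clusters.*** Subjects with equal $\theta_i$ form clusters $\mathcal C_1,\dots,\mathcal C_K$, with parameters $\theta_k^0$ and sizes $N_k$. Put
$$\tau^{(k)}=\min_{i\in\mathcal C_k}\tau_i,\qquad \tau_{\min}=\min_i\tau_i,\qquad s_{cl}=\min_{k\ne l}\|\theta_k^0-\theta_l^0\|,$$
with $s_{cl}=\infty$ if $K=1$. The $k$th rectangle consists of the transitions of $\mathcal C_k$ with age at most $\tau^{(k)}$.

***Regret.*** An algorithm returns a stationary policy for each subject. Let $\mathrm{Reg}_i$ be its shortfall, relative to the optimal policy, in the conditional expectation of $\sum_{t>T}\gamma^{t-T-1}R_{i,t}$ given the data. Here $0\le\gamma<1$ and the future dynamics are given by $\theta_i$. Write $\mathrm{Reg}=N^{-1}\sum_i\mathrm{Reg}_i$.

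A further change at time $T^*>T$ alters every policy's value by at most $2R_{\max}\gamma^{T^*-T-1}/(1-\gamma)$. It therefore adds at most twice this amount to the regret. A term of this form also appears in Hu et al., and we omit it from now on.

### 2.2 Regularity conditions

Let $\ell_{i,t}(\theta)=\log p(S_{i,t}\mid S_{i,t-1},A_{i,t-1};\theta)$. Only differences in $\theta$ matter, so we subtract the value at a fixed reference point to make $\ell_{i,t}$ bounded under the next assumption. Put $\bar\ell_{i,t}(\theta)=\mathbb E\{\ell_{i,t}(\theta)\mid\mathcal F_{i,t-2}\}$.

For a set $G$ of subjects and an interval $I$ of ages, let $\ell_{G,I}$ be the corresponding sum of the $\ell_{i,t}$. Let $\hat\theta_{G,I}$ be a measurable maximiser of it.

**Assumption 2 (Transition model).** The set $\Theta\subset\mathbb R^d$ is compact, $p>0$, and $\log p(s'\mid s,a;\theta)$ is $L$-Lipschitz in $\theta$. For some $\alpha>0$ and some probability measure $\nu$, every transition law in the model is at least $\alpha\nu$.

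**Assumption 3 (Identifiability).** For some $0<\lambda\le L^2/2$, all $i$, all $T-\tau_i<t\le T$ and all $\theta\in\Theta$,
$$\bar\ell_{i,t}(\theta_i)-\bar\ell_{i,t}(\theta)\ge\lambda\|\theta-\theta_i\|^2 .$$

These assumptions allow history-dependent behaviour policies and arbitrary dynamics at ages above $\tau_i$. Only the estimation of change points needs more.

**Assumption 4 (Markov past).** All transitions, including those before the last change, follow Markov kernels that are at least $\alpha\nu$. Each action depends on the history only through the current state.

**Definition 1.** Let $1\le v\le\min(\tau^{(k)},T-\tau^{(k)})$ and $I=(\tau^{(k)},\tau^{(k)}+v]$. Cluster $k$ has a *change of size $s$ at depth $v$* if some $\theta_k^1\in\Theta$ with $\|\theta_k^1-\theta_k^0\|=s$ satisfies
$$\mathbb E\{\ell_{\mathcal C_k,I}(\theta_k^1)-\ell_{\mathcal C_k,I}(\theta)\}\ge\lambda N_kv\|\theta-\theta_k^1\|^2\quad\text{for all }\theta\in\Theta .$$
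The change is *abrupt* if the contribution of each single age in $I$ to the left side lies between $\lambda N_k\|\theta-\theta_k^1\|^2$ and $L^2N_k\|\theta-\theta_k^1\|^2$.

Thus $\theta_k^1$ is the best pooled fit to the $v$ steps preceding the change. The general definition allows smooth and asynchronous changes. A change is abrupt, for example, when all members followed a common parameter on $I$ and the inequality of Assumption 3 holds for that parameter there.

***Relation to the conditions of Hu et al.*** Assumption 1 is the parametric form of their local stationarity and homogeneity. Their compactness, smoothness, positivity and Markov conditions give Assumptions 2 and 4.

Their proofs use uniform strong concavity of the expected log-likelihood. This gives the first inequality of Definition 1 at the pooled maximiser, and the unconditional form of Assumption 3. The conditional form follows because their bounds on $p$ make the law of $(S_{i,t-1},A_{i,t-1})$ given $\mathcal F_{i,t-2}$ at least a constant times its marginal law, and Kullback–Leibler divergences are non-negative.

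They define the change size $s_{cp}$ through the limit of $\theta_k^1$ as $v\to\infty$, but use it at finite $v$. In comparisons we accordingly read their hypothesis as a change of size at least $s_{cp}$ at every depth up to a fixed multiple of $T$. Some finite-depth condition is unavoidable, since an arbitrarily small perturbation of one transition moves $\tau^{(k)}$ without affecting the limit.

## 3 Doubly inhomogeneous policy learning

### 3.1 The main idea: pooling beyond the rectangle

Policy learning requires only an accurate estimate of $\theta_i$, so we separate it from change point estimation.

A window longer than $\tau^{(k)}$ contains outdated transitions from some subjects. Over $w$ steps, each such subject can shift a normalised log-likelihood ratio by order $w$. Clipping each subject's total would limit this, but would introduce a bias that depends on the behaviour policy. We instead *stop* each subject's sum when it crosses a barrier. For nearby parameters this limits the influence to order $\sqrt w$, while every retained increment of an up-to-date subject still has a drift of the correct sign.

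When the clusters are not separated, we do not try to recover them. Subjects whose preliminary estimates share a cube of side $w^{-1/2}$ are pooled on fresh data. A cluster is then split over several cubes, but this costs only a constant factor.

### 3.2 The detailed algorithms

Fix $\delta\in(0,1/8]$ and a sufficiently large constant $B$, depending only on $(d,L,\lambda,\alpha)$. Let $\mathcal W$ be the set of powers of two in $[1,T]$. Define
$$x_w=\log(8/\delta)+3\log\log_2(2T/w),\qquad \xi_{i,t}(\theta,\theta')=\frac{\ell_{i,t}(\theta)-\ell_{i,t}(\theta')}{\|\theta-\theta'\|},$$
with $0/0=0$. Then $|\xi_{i,t}|\le L$, and $x_w\asymp\log(1/\delta)$ when $w\asymp T$.

***Clustering.*** Take a window $w_0\in\mathcal W$, which may depend on the data. Link $i$ and $j$ if
$$\|\hat\theta_{\{i\},(0,w_0]}-\hat\theta_{\{j\},(0,w_0]}\|\le\rho_{w_0},\qquad \rho_w^2=B(x_w+\log N)/w .$$
The connected components are $\hat{\mathcal C}_1,\dots,\hat{\mathcal C}_{\hat K}$. If $K$ is known, no window need be supplied: take the smallest $w_0$ giving at least $K$ components, or $w_0=1$ if there is none.

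***Most recent change point detection.*** For $G=\hat{\mathcal C}_k$ we use the likelihood ratio statistic of Hu et al.,
$$\mathrm{LR}(a,b)=\max_\theta\ell_{G,(0,a]}(\theta)+\max_\theta\ell_{G,(a,b]}(\theta)-\max_\theta\ell_{G,(0,b]}(\theta).$$
Let $\hat b$ be the first $b$ with $\max_{1\le a<b}\mathrm{LR}(a,b)>B\log(\hat KT/\delta)$. Set $\tilde\tau^{(k)}=\hat b-1$, and let $\hat\tau^{(k)}$ maximise $\mathrm{LR}(\cdot,\hat b)$. If there is no such $b$, set both estimators to $T$.

***Algorithm 1 (Stopped pooling).*** For each $G=\hat{\mathcal C}_k$, with $n=|G|$, proceed as follows.

- **Step 1: Grid.** For $w\in\mathcal W$, put $r_w^2=B(x_w+\log\hat K)/(nw)$. Let $\Theta_w$ be a maximal $\kappa r_w$-separated subset of $\Theta$, where $\kappa=\lambda/(4L^2)$.
- **Step 2: Stopping.** For $\theta,\theta'\in\Theta_w$, put $\Gamma=8L\sqrt w+2L^2w\|\theta-\theta'\|$. Let $\omega_{i,t}=1$ if $|\sum_{u=T-w+1}^{t'}\xi_{i,u}(\theta,\theta')|\le\Gamma$ for all $t'\le t-2$, and $\omega_{i,t}=0$ otherwise. Define
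$$Z_i(\theta,\theta')=\sum_{t=T-w+1}^T\omega_{i,t}\,\xi_{i,t}(\theta,\theta').$$
- **Step 3: Estimation.** Let $\check\theta_w$ be any $\theta\in\Theta_w$ such that $\sum_{i\in G}Z_i(\theta,\theta')>0$ for all $\theta'\in\Theta_w$ with $\|\theta-\theta'\|\ge r_w$. If there is none, take any grid point.
- **Step 4: Window selection.** Let $\hat w$ be the largest $w\in\mathcal W$ such that $\|\check\theta_w-\check\theta_{w'}\|\le4r_{w'}$ for all $w'\le w$ in $\mathcal W$.
- **Output**, for every member of $G$, an optimal stationary policy for the parameter $\check\theta_{\hat w}$.

***Algorithm 2 (Binned pooling).*** This algorithm uses neither the clustering step nor $w_0$. Its candidate windows are the $w\in\mathcal W$ with $3w+2\le T$.

- **Step 1: Binning.** Tile $\mathbb R^d$ by a grid of cubes of side $w^{-1/2}$. Assign subject $i$ to the cube containing $\hat\theta_{\{i\},(2w+2,3w+2]}$.
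- **Step 2: Pooling.** If $G$ is the set of subjects sharing the cube of $i$, put $\hat\theta_i^w=\hat\theta_{G,(w+1,2w+1]}$.
- **Step 3: Comparison.** For $w<w'$, declare that $w$ beats $w'$ if
$$V(w,w'):=\frac1{Nw}\sum_{i=1}^N\sum_{t=T-w+1}^T\xi_{i,t}(\hat\theta_i^w,\hat\theta_i^{w'})>\zeta_w:=2L\sqrt{\frac{x_w}{Nw}} .$$
Otherwise $w'$ beats $w$.
- **Step 4: Window selection.** Put $D(w,w')=N^{-1}\sum_i\|\hat\theta_i^w-\hat\theta_i^{w'}\|$. Let $\hat w$ minimise $F(w)=\max\{D(w,w'):w'\text{ beats }w\}$, where $\max\emptyset=0$.
- **Output**, for subject $i$, an optimal stationary policy for the parameter $\hat\theta_i^{\hat w}$.

## 4 Theory

Table 1 summarises the comparison in the regime of Hu et al. There $K$ is bounded, $N_k\asymp N$, $\tau^{(k)}\asymp T$ and $\delta=1/(NT)$. In the theorems, $c$ and $C$ are positive constants depending only on $(d,L,\lambda,\alpha,B)$.

**Table 1.** Conditions and rates, with $\Lambda=\log(NT)$. By Theorem 4, every entry in the last column is optimal up to constants.

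| | Hu et al. | This paper |
|---|---|---|
| Exact clusters, $K$ unknown | $s_{cl}^2\gg\max\{T^{-1/2},\Lambda^3/(NTs_{cp}^2)\}$ | $s_{cl}^2\gtrsim\Lambda/T$ |
| Change size for localisation | $s_{cp}^2\gg\Lambda^3/(N\sqrt T)$ | $s_{cp}^2\gtrsim\Lambda/(NT)$ |
| Relative change point error | $\Lambda^3/(NTs_{cp}^2)$ | $\Lambda/(NTs_{cp}^2)$ |
| Exact change points | $Ns_{cp}^2\gg\Lambda^3$ | $Ns_{cp}^2\gtrsim\Lambda$ |
| Regret | $\dfrac{R_{\max}\Lambda^{3/2}}{(1-\gamma)^3s_{cp}\sqrt{NT}}$ | $\dfrac{R_{\max}\Lambda^{1/2}}{(1-\gamma)\sqrt{NT}}$ |

Two special cases in Hu et al. are sharper than their column. With $K$ known, their clustering lemma needs only $s_{cl}^2\gg\Lambda/T$. When the change points are recovered exactly, the factor $\Lambda^{3/2}/s_{cp}$ in their regret becomes $\Lambda$.

### 4.1 Clustering and change point detection errors

We say that the *separation condition* holds if
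$$w_0\le\tau_{\min}\quad\text{and}\quad w_0s_{cl}^2\ge C(x_{w_0}+\log N).$$
When $w_0$ is chosen from a known $K$, the condition is instead $\tau_{\min}s_{cl}^2\ge C(x_{\tau_{\min}}+\log N)$.

**Theorem 1.** Suppose Assumptions 1–3 hold, together with Assumption 4 for parts (b) and (c). With probability at least $1-\delta$, the separation condition implies the following.

(a) $\hat K=K$, and the clustering error is zero.

(b) $\tilde\tau^{(k)}\ge\tau^{(k)}$ for all $k$. If cluster $k$ has a change of size $s_k$ at a given depth $v_k$, with $N_kv_ks_k^2\ge C\log(KT/\delta)$, then $\tilde\tau^{(k)}-\tau^{(k)}\le v_k-1$.

(c) If that change is abrupt, then
$$|\hat\tau^{(k)}-\tau^{(k)}|\le\frac{C\log(K/\delta)}{N_ks_k^2}.$$

The three change point rows of Table 1 follow from (b) with $v_k=\lceil C\log(KT/\delta)/(N_ks_{cp}^2)\rceil$. The bound in (c) has no logarithm of $N$ or $T$. The theorem does not restrict $K$, the cluster sizes or the growth of $N$.

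Supplying $w_0$ is a weaker requirement than supplying the initial estimators $\tau_i^0$ of Hu et al. Under their conditions, rounding $\min_i\tau_i^0/2$ down to a power of two gives $w_0\le\tau_{\min}$ with $w_0\asymp T$, which is the choice used in Table 1. Even the deterministic choice $w_0\asymp T^{3/4}$ covers every case of their theorem.

Some side information, such as $w_0$ or $K$, is necessary for exact recovery. This is shown at the end of Section A.5.

### 4.2 Regret analysis

Let $m_k=\lfloor\min\{\sqrt{N_k},\lambda N_k/(128L^2)\}\rfloor$, which equals $\lfloor\sqrt{N_k}\rfloor$ for large $N_k$. Let $\bar\tau^{(k)}$ be the $(m_k+1)$th smallest value among the $\tau_i$, $i\in\mathcal C_k$. This is the length of the rectangle after deleting the $m_k$ subjects who changed most recently, so $\bar\tau^{(k)}\ge\tau^{(k)}$.

**Theorem 2.** Suppose Assumptions 1–3 hold. With probability at least $1-\delta$, the separation condition implies that Algorithm 1 satisfies
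$$\mathrm{Reg}_i\le\frac{CR_{\max}}{1-\gamma}\sqrt{\frac{x_{\bar\tau^{(k)}}+\log K}{N_k\bar\tau^{(k)}}}\qquad\text{for all }k\text{ and all }i\in\mathcal C_k .$$

No condition is placed on the changes, and the bound also covers the deleted subjects.

To compare with the rectangle oracle, take $K=1$, $w_0=1$, a fixed $\delta$ and a large $N$. Let up to $\sqrt N$ subjects, and at least one, have $\tau_i=1$, and let the others have $\tau_i=T$. The rectangle contains $N$ transitions. By the two-point argument for Theorem 4(c), any rule confined to it has worst-case regret of order at least $N^{-1/2}$. Theorem 2 gives $(NT)^{-1/2}$.

We next drop the separation condition. Write $\tau=\tau_{\min}$. Let $K_\tau\le K$ be the smallest number of balls of radius $\tau^{-1/2}$ that cover $\{\theta_1,\dots,\theta_N\}$, and define the *overlap*
$$\Psi=\frac1N\sum_{i=1}^N\max_j\ \|\theta_i-\theta_j\|\exp(-c\tau\|\theta_i-\theta_j\|^2).$$

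**Theorem 3.** Suppose Assumptions 1–3 hold and $\tau\ge5$. With probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Reg}\le\frac{CR_{\max}}{1-\gamma}\left\{\sqrt{\frac{K_\tau+x_\tau}{N\tau}}+\Psi\right\}.$$

The overlap is at most $C\tau^{-1/2}\exp(-c\tau s_{cl}^2/2)$, and also at most the diameter of $\{\theta_i\}$. The first term therefore determines the rate both when $\tau s_{cl}^2\gtrsim\log N$ and when the clusters lie within $(N\tau)^{-1/2}$ of each other. The theorem remains informative when all the $\theta_i$ are distinct.

### 4.3 Lower bounds

A *sign environment* has states and actions in $\{-1,1\}$, uniformly distributed initial states and behaviour actions, reward $R_{\max}S_{i,t+1}$, and transitions
$$p(s'\mid s,a;\theta)=(1+\theta as')/2,\qquad\Theta=[-1/2,1/2].$$
The parameter may vary with the subject and the time. Assumptions 1–4 hold with $L=2$ and $\lambda=\alpha=1/2$.

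**Theorem 4.** Let $0<s\le1/2$, $\delta\le1/8$ and $1\le\tau\le T$. The following statements hold for sign environments.

(a) Let $N\ge4$. Suppose a procedure recovers the clusters with probability at least $1-\delta$ whenever $\tau_{\min}=\tau$ and there are two clusters at distance $s$, each of size at least $N/4$. Then $\tau s^2\ge\frac14\log\{N/(2\delta)\}$.

(b) Let all subjects change from parameter $s$ to $0$ at a common time. Suppose an estimator of $\tau^{(1)}$ has error at most an integer $h\ge0$ with probability at least $1-\delta$, both when $\tau^{(1)}=\tau$ and when $\tau^{(1)}=\tau+2h+1\le T$. Then $(2h+1)Ns^2\ge\frac14\log(1/\delta)$.

(c) For every algorithm there is an environment with $\tau_{\min}=\tau$, having one cluster or two clusters at distance $s$, in which with probability greater than $\delta$
$$\mathrm{Reg}\ge\frac{cR_{\max}}{1-\gamma}\left[\min\Big\{1,\sqrt{\frac{\log(1/\delta)}{N\tau}}\Big\}+se^{-2\tau s^2}\right].$$

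(d) Let $\sqrt N\le m\le N$ and $1\le w\le T$. For every algorithm there is an environment with one cluster, and with $\tau_i\ge w$ for all but at most $m$ subjects, in which with probability at least $1/4$
$$\mathrm{Reg}\ge\frac{R_{\max}}{64(1-\gamma)}\sqrt{\frac{\min(m/\sqrt N,\,w)}{Nw}}.$$

Taking $w=T\to\infty$ in (d) shows that no algorithm satisfies Theorem 2 with $m_k\gg\sqrt{N_k}$. Part (c) shows that both terms of Theorem 3 are needed. We do not claim optimality for the constant in the exponent of $\Psi$, for the dependence on $K$ and $d$, or for the iterated logarithm in $x_\tau$, which is bounded when $\tau\asymp T$.

## Appendix A: Notation, auxiliary lemmas and proofs

In this appendix, constants do not depend on $B$. The exception is the constant in the hypotheses of Theorem 1, which we call $C_*$ and choose after $B$.

Put $\iota_w=\log_2(2T/w)$. As $w$ decreases through $\mathcal W$, $\iota_w$ starts in $[1,2)$ and increases in unit steps. Hence
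$$\sum_{w\in\mathcal W}\iota_we^{-x_w}=\frac\delta8\sum_{w\in\mathcal W}\iota_w^{-2}\le\frac\delta4.\tag{1}$$
Also, $x_w$ decreases in $w$, and $x_{w/8}\le Cx_w$.

Given all the data up to a fixed time, the subjects remain independent. We use this fact repeatedly.

### A.1 Auxiliary lemmas

**Lemma A.1 (Drift).** Let $\theta,\theta'\in\Theta$ and $\epsilon=\|\theta-\theta'\|$. At any state and action, the two transition laws have Kullback–Leibler divergence at most $L^2\epsilon^2/2$ and $L^1$ distance at most $L\epsilon$. Moreover, for $T-\tau_i<t\le T$ and $H=\|\theta-\theta_i\|$,
$$\lambda\epsilon^2-2L^2\epsilon H\le\bar\ell_{i,t}(\theta)-\bar\ell_{i,t}(\theta')\le L^2\epsilon^2/2+L^2\epsilon H .$$

*Proof.* Fix the state and action, and let $f=\log(p_\theta/p_{\theta'})$, so that $|f|\le L\epsilon$. Hoeffding's lemma gives $1=\mathbb E_\theta e^{-f}\le\exp(-\mathbb E_\theta f+L^2\epsilon^2/2)$. This bounds the divergence, and Pinsker's inequality bounds the $L^1$ distance.

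It follows that $|\mathbb E_{\theta_i}f-\mathbb E_\theta f|\le L^2\epsilon H$, and so
$$-L^2\epsilon H\le\mathbb E_{\theta_i}f\le L^2\epsilon^2/2+L^2\epsilon H .$$
Averaging over the state and action gives the upper bound. Since $\lambda\le L^2/2$, it also gives the lower bound when $H>\epsilon$. When $H\le\epsilon$, Assumption 3 and the divergence bound give
$$\bar\ell_{i,t}(\theta)-\bar\ell_{i,t}(\theta')\ge\lambda(\epsilon-H)^2-L^2H^2/2\ge\lambda\epsilon^2-2L^2\epsilon H.\qquad\square$$

**Lemma A.2 (Concentration).** Fix $i$ and an interval $I$ of $v$ times. Let $X_t$ be $\mathcal F_{i,t}$-measurable with $|X_t|\le U$.

(i) Let $M_t$ be the partial sums over $I$ of $X_t-\mathbb E(X_t\mid\mathcal F_{i,t-2})$. Conditionally on $\mathcal F_{i,\min I-2}$,
$$\mathbb Ee^{\eta M_{\max I}}\le e^{\eta^2U^2v}\quad(\eta\in\mathbb R),\qquad\mathbb P(\max_t|M_t|>y)\le4e^{-y^2/(8U^2v)} .$$

(ii) Under Assumption 4, if $X_t$ is a function of $(S_{i,t-1},A_{i,t-1},S_{i,t})$, then $\mathbb E\exp\{\eta\sum_{t\in I}(X_t-\mathbb EX_t)\}\le e^{C\eta^2U^2v}$.

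*Proof.* (i) The even and the odd times give two martingales whose increments have conditional range at most $2U$. Hoeffding's lemma and the Cauchy–Schwarz inequality give the first bound. The maximal Azuma–Hoeffding inequality, applied to each martingale at level $y/2$, gives the second.

(ii) Each transition contracts total variation by the factor $1-\alpha$. For $u>t$, the variable $\mathbb E(X_u\mid\mathcal F_{i,t})$ therefore ranges over an interval of length at most $2U(1-\alpha)^{u-t-1}$. Consider the Doob martingale of $\sum_{u\in I}X_u$ along $(\mathcal F_{i,t})_{t\in I}$, started from the mean. Its $v$ increments have conditional range at most $2U(1+1/\alpha)$. Apply Hoeffding's lemma. $\square$

**Lemma A.3 (Uniform deviations).** Let $G$ contain $n$ subjects, let $I$ be an interval of $v$ times, and let $\vartheta\in\Theta$. For a subinterval $J\subset I$, put
$$W_J(\theta)=\sum_{i\in G}\sum_{t\in J}\big[\{\ell_{i,t}(\theta)-\ell_{i,t}(\vartheta)\}-\{\bar\ell_{i,t}(\theta)-\bar\ell_{i,t}(\vartheta)\}\big].$$
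For $r>0$ and $x\ge0$, each of the following has probability at least $1-e^{-x}$:

(i) $\max_J\sup_{\|\theta-\vartheta\|\le r}|W_J(\theta)|\le Cr\sqrt{nv(1+x)}$;

(ii) $Y:=\sup_\theta\{|W_I(\theta)|-\tfrac\lambda2nv\|\theta-\vartheta\|^2\}\le C(1+x)$.

These statements hold conditionally on the data up to time $\min I-2$, on which $G$ may depend. Under Assumption 4 and for fixed $G$, they also hold unconditionally with $\mathbb E\ell_{i,t}$ in place of $\bar\ell_{i,t}$.

*Proof.* We use Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6). If a process has sub-Gaussian increments for a metric with covering numbers $\mathcal N(\cdot)$, then with probability at least $1-2e^{-u^2}$ its oscillation is at most $C\{\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+u\cdot\mathrm{diameter}\}$.

Let $J_h$ consist of the first $h$ times of $I$. By Lemma A.2 and independence, on the set $\|\theta-\vartheta\|\le r$ the process $(h,\theta)\mapsto W_{J_h}(\theta)$ has sub-Gaussian increments for the metric
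$$C\sqrt n\,\big(\sqrt v\,\|\theta-\theta'\|+r\sqrt{|h-h'|}\big).$$
The diameter is at most $Cr\sqrt{nv}$. For $\varepsilon\le1$, the covering number at radius $\varepsilon r\sqrt{nv}$ is at most $(C/\varepsilon)^{d+2}$. Every subinterval is a difference of two sets $J_h$, so (i) follows.

For (ii), apply (i) with $r=2^j/\sqrt{nv}$ and with $x+j+1$ in place of $x$, for all $j\ge0$. Write $z=\sqrt{nv}\|\theta-\vartheta\|$. With probability at least $1-e^{-x}$, for all $\theta$,
$$|W_I(\theta)|\le C(1+2z)\sqrt{2+x+\log_2(1+2z)}\le\lambda z^2/2+C'(1+x).\qquad\square$$

By Assumption 3 and Lemma A.3(ii), for any interval of ages $I\subset(0,\tau_i]$,
$$\mathbb P\big\{|I|\,\|\hat\theta_{\{i\},I}-\theta_i\|^2>C(1+x)\big\}\le e^{-x}.\tag{2}$$

**Lemma A.4 (From estimation to regret).** An optimal stationary policy for the parameter $\theta$ satisfies $\mathrm{Reg}_i\le4LR_{\max}\|\theta-\theta_i\|/\{\alpha(1-\gamma)\}$.

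*Proof.* This is the standard simulation argument. Let $V_\theta$ be the value function of a stationary policy under $\theta$, and $\mathcal T_\theta$ its Bellman operator. The minorisation gives $\mathrm{osc}(V_\theta)\le2R_{\max}+(1-\alpha)\,\mathrm{osc}(V_\theta)$, so $\mathrm{osc}(V_\theta)\le2R_{\max}/\alpha$. By the $L^1$ bound of Lemma A.1,
$$\|V_{\theta_i}-V_\theta\|_\infty\le\frac{\|\mathcal T_{\theta_i}V_\theta-\mathcal T_\theta V_\theta\|_\infty}{1-\gamma}\le\frac{2LR_{\max}\|\theta-\theta_i\|}{\alpha(1-\gamma)}.$$
Apply this to the optimal stationary policies for $\theta$ and for $\theta_i$. $\square$

### A.2 Proof of Theorem 1

**Step 1: Clustering.** By (1), (2) and a union bound, the following holds for large $B$ with probability at least $1-\delta/4$:
$$\|\hat\theta_{\{i\},(0,w]}-\theta_i\|\le\rho_w/2\quad\text{for all }i\text{ and all }w\in\mathcal W\text{ with }w\le\tau_{\min}.$$
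For each such $w$, members of the same cluster are linked, so the components are unions of clusters. If also $s_{cl}>2\rho_w$, different clusters are not linked. This proves (a) for a supplied $w_0$.

If $K$ is known, the largest $w\in\mathcal W$ not exceeding $\tau_{\min}$ satisfies $s_{cl}>2\rho_w$ and yields $K$ components. Hence $w_0\le\tau_{\min}$. A partition into at least $K$ unions of clusters is the true partition, so (a) follows.

It now suffices to analyse the remaining procedures on the true clusters.

**Step 2: Detection.** Fix $k$ and drop it from the notation. Thus $n=N_k$, $\tau=\tau^{(k)}$ and $\ell_I=\ell_{\mathcal C_k,I}$. Put $x=\log(KT/\delta)$.

Apply the unconditional form of Lemma A.3(ii) to all of the at most $T^2$ intervals, with $\vartheta=\theta^0$ and, where it is defined, with $\vartheta=\theta^1$. With probability at least $1-\delta/(4K)$, every resulting $Y$ is at most $C_1x$. On this event, for all $\theta$,
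$$\tfrac\lambda2n|I|\,\|\theta-\vartheta\|^2-C_1x\le\ell_I(\vartheta)-\ell_I(\theta)\le2L^2n|I|\,\|\theta-\vartheta\|^2+C_1x\tag{3}$$
in the following cases:

- $\vartheta=\theta^0$ and $I\subset(0,\tau]$;
- $\vartheta=\theta^1$ and $I=(\tau,\tau+v]$, for the left inequality only;
- $\vartheta=\theta^1$ and $I\subset(\tau,\tau+v]$, if the change is abrupt.

For $b\le\tau$, evaluating the last maximum in $\mathrm{LR}(a,b)$ at $\theta^0$ gives $\mathrm{LR}(a,b)\le2C_1x<Bx$. Hence $\tilde\tau\ge\tau$. Since $v\le\tau$,
$$\mathrm{LR}(\tau,\tau+v)\ge\tfrac\lambda2nv\min_\theta\{\|\theta-\theta^0\|^2+\|\theta-\theta^1\|^2\}-2C_1x\ge\tfrac\lambda4nvs^2-2C_1x .$$
This exceeds $Bx$ when $C_*$ is large. Thus $\tau<\hat b\le\tau+v$, which proves (b).

**Step 3: The fitted parameters.** Suppose the change is abrupt, and put $h=\hat b-\tau\le v\le\tau$. Let $\hat\theta^0$ and $\hat\theta^1$ be the maximisers on $(0,\hat\tau]$ and $(\hat\tau,\hat b]$. By the definition of $\hat\tau$,
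$$\hat\ell:=\ell_{(0,\hat\tau]}(\hat\theta^0)+\ell_{(\hat\tau,\hat b]}(\hat\theta^1)\ \ge\ \ell^*:=\ell_{(0,\tau]}(\theta^0)+\ell_{(\tau,\hat b]}(\theta^1).$$
The points $\tau$ and $\hat\tau$ cut $(0,\hat b]$ into at most three intervals. On each, the fitted parameter and the reference parameter ($\theta^0$ or $\theta^1$) are constant. Let $Q$ be the sum over these intervals of $n|I|$ times the squared distance between the two.

By (3), $0\ge\ell^*-\hat\ell\ge\lambda Q/2-3C_1x$. Hence $Q\le6C_1x/\lambda$ and $\hat\ell\le\ell^*+3C_1x$. Since the threshold is exceeded at $\hat b$, (3) also gives
$$Bx<\hat\ell-\ell_{(0,\hat b]}(\theta^0)\le4C_1x+2L^2nhs^2 .$$
Put $\varepsilon=\sqrt\lambda/(4L)<1/4$. For large $B$, these bounds imply $Q\le\varepsilon^2nhs^2/2$.

Suppose $\hat\tau\le\tau$. The interval $(\tau,\hat b]$ gives $\|\hat\theta^1-\theta^1\|\le\varepsilon s$. The interval $(\hat\tau,\tau]$ then gives $\tau-\hat\tau\le h/2$, so that $\hat\tau\ge h/2$. Finally, $(0,\hat\tau]$ gives $\|\hat\theta^0-\theta^0\|\le\varepsilon s$.

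If $\hat\tau>\tau$, use $(0,\tau]$, $(\tau,\hat\tau]$ and $(\hat\tau,\hat b]$ in that order. The same two parameter bounds follow.

**Step 4: Localisation.** Let $J$ be the interval between $\tau$ and $\hat\tau$, and suppose it is non-empty. Let $\vartheta$ be its reference parameter, $\theta'$ the parameter fitted on $J$, and $\theta''$ the other fitted parameter. By Step 3,
$$\|\theta''-\vartheta\|\le\varepsilon s,\qquad(1-\varepsilon)s\le\|\theta'-\vartheta\|\le2s .$$
Moving the split from $\hat\tau$ to $\tau$ cannot increase the likelihood, so $\ell_J(\theta'')-\ell_J(\theta')\le0$. The corresponding difference of expected log-likelihoods is at least
$$n|J|s^2\{\lambda(1-\varepsilon)^2-L^2\varepsilon^2\}\ge\lambda n|J|s^2/2 .$$
Therefore, with unconditional centring,
$$\sup_{\|\theta-\vartheta\|\le2s}|W_J(\theta)|\ge\lambda n|J|s^2/4.\tag{4}$$

Put $y=\log(K/\delta)$ and $e_0=C_2y/(ns^2)$. For each $j\ge0$ and each side of $\tau$, take the longest interval adjacent to $\tau$ whose length is at most $2^{j+1}e_0$. Apply Lemma A.3(i) to it with $r=2s$ and with $2^{j+2}y$ in place of $x$. The total failure probability is at most $2\sum_j\exp(-2^{j+2}y)\le\delta/(4K)$.

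If $2^je_0<|J|\le2^{j+1}e_0$, the left side of (4) is then at most $C\sqrt{C_2}\,2^jy$, while the right side exceeds $\lambda C_22^jy/4$. For large $C_2$ this is impossible. Hence $|J|\le e_0$.

A union bound over $k$ proves (c). The total failure probability is at most $3\delta/4$. $\square$

### A.3 Proof of Theorem 2

By Step 1 of Section A.2, we may work with a true cluster. Write $n=N_k$, $m=m_k$ and $\theta^0=\theta_k^0$. Fix $w\in\mathcal W$ with $w\le\bar\tau^{(k)}$, and call a member *regular* if $\tau_i\ge w$. There are $n'\ge n-m\ge n/2$ regular members.

**Step 1: One comparison.** Choose $\theta^\circ\in\Theta_w$ within $\kappa r_w$ of $\theta^0$. Let $\theta'\in\Theta_w$ satisfy $\epsilon=\|\theta^\circ-\theta'\|\ge r_w$. Write $\xi_{i,t}$ and $Z_i$ for their values at $(\theta^\circ,\theta')$, and put $\bar\xi_{i,t}=\mathbb E(\xi_{i,t}\mid\mathcal F_{i,t-2})$. For regular members, Lemma A.1 with $H\le\kappa\epsilon$ gives
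$$\lambda\epsilon/2\le\bar\xi_{i,t}\le L^2\epsilon.\tag{5}$$

Call a member *stopped* if some $\omega_{i,t}$ is zero. By (5), a regular member can be stopped only if a centred partial sum exceeds $8L\sqrt w+L^2w\epsilon$ in absolute value. By Lemma A.2(i), this has probability at most $q=4e^{-8}\exp(-L^2w\epsilon^2/8)$. By independence, the probability that at least half of the regular members are stopped is at most
$$2^{n'}q^{n'/2}\le\exp(-L^2nw\epsilon^2/32).$$
Outside this event, (5) gives
$$\sum_{i\text{ regular}}\sum_t\omega_{i,t}\bar\xi_{i,t}\ge\lambda nw\epsilon/8 .$$

The weight $\omega_{i,t}$ is $\mathcal F_{i,t-2}$-measurable. Lemma A.2(i), applied to $X_t=\omega_{i,t}\xi_{i,t}$, therefore yields
$$\mathbb P\Big\{\sum_{i\text{ regular}}\sum_t\omega_{i,t}(\xi_{i,t}-\bar\xi_{i,t})<-\frac{\lambda nw\epsilon}{16}\Big\}\le\exp\Big(-\frac{\lambda^2nw\epsilon^2}{1024L^2}\Big).$$

For every member, $|Z_i|\le\Gamma+2L$, because the sum without its last two retained terms lies in $[-\Gamma,\Gamma]$. For large $B$, the members that are not regular therefore contribute at most
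$$m(10L\sqrt w+2L^2w\epsilon)\le10L\sqrt{nw}+\lambda nw\epsilon/64\le\lambda nw\epsilon/32$$
in absolute value. Here we used both bounds on $m$, and $\epsilon\ge\sqrt{B/(nw)}$.

Since $1/8-1/16-1/32>0$, we obtain $\sum_iZ_i>0$ with probability at least $1-2\exp(-cnw\epsilon^2)$.

**Step 2: All comparisons.** At most $(1+2^{j+2}/\kappa)^d$ grid points lie within $2^{j+1}r_w$ of $\theta^\circ$. For large $B$, the probability that $\theta^\circ$ fails the requirement in Step 3 of Algorithm 1 is thus at most
$$\sum_{j\ge0}2(1+2^{j+2}/\kappa)^d\exp\{-c4^jB(x_w+\log K)\}\le e^{-x_w}/K .$$
Since $Z_i(\theta,\theta')=-Z_i(\theta',\theta)$, any two points meeting that requirement are within $r_w$ of each other. By (1), with probability at least $1-\delta/4$,
$$\|\check\theta_w-\theta_k^0\|\le2r_w\quad\text{for all }k\text{ and all }w\in\mathcal W\text{ with }w\le\bar\tau^{(k)} .$$

**Step 3: Window selection.** Let $w^*$ be the largest element of $\mathcal W$ not exceeding $\bar\tau^{(k)}$. Since $r_w$ decreases in $w$, the window $w^*$ meets the requirement in Step 4 of Algorithm 1. Hence $\hat w\ge w^*$, and
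$$\|\check\theta_{\hat w}-\theta_k^0\|\le4r_{w^*}+2r_{w^*}.$$
As $w^*>\bar\tau^{(k)}/2$, Lemma A.4 completes the proof. $\square$

### A.4 Proof of Theorem 3

Let $w$ be the largest power of two with $3w+2\le\tau$, so that $w\ge\tau/8$. Put $x=x_w$ and $\mathcal L=N^{-1}\sum_i\|\hat\theta_i^w-\theta_i\|$.

**Step 1: Binning.** For a cube $g$, let $z_g$ be its centre and $n_g$ the number of subjects assigned to it. Let $\vartheta_g$ be a point of $\{\theta_1,\dots,\theta_N\}$ nearest to $z_g$. With $g(i)$ denoting the cube of subject $i$, put
$$U_i=\sqrt w\,\|z_{g(i)}-\theta_i\|,\qquad H_i=\|\vartheta_{g(i)}-\theta_i\|\le2U_i/\sqrt w .$$
By (2), $\mathbb E\exp(c_1U_i^2)\le2$ for some $c_1>0$. Since $H_i$ is one of the distances $\|\theta_i-\theta_j\|$,
$$H_i\le e^{c_1U_i^2}\max_j\|\theta_i-\theta_j\|\exp(-c_1w\|\theta_i-\theta_j\|^2/4).$$
Take $c=c_1/32$ in the definition of $\Psi$. Then $\sum_i\mathbb EH_i\le2N\Psi$. The $H_i$ are independent, with sub-Gaussian norms at most $C/\sqrt w$. Thus, with probability at least $1-e^{-x}$,
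$$\sum_iH_i\le2N\Psi+C\sqrt{Nx/w}.\tag{6}$$

Next, partition the subjects into $K_\tau$ sets $G_l$ whose parameters lie within $\tau^{-1/2}\le w^{-1/2}$ of points $\mu_l$. For $i\in G_l$,
$$\mathbb P\{g(i)=g\}\le2\exp(-c_1w\|z_g-\theta_i\|^2)\le C\exp(-c_1w\|z_g-\mu_l\|^2/2).$$
The points $\sqrt w\,z_g$ form a unit lattice. By Jensen's inequality and subadditivity of the square root,
$$\mathbb E\sum_g\sqrt{n_g}\le C\sum_l\sqrt{|G_l|}\sum_g\exp(-c_1w\|z_g-\mu_l\|^2/4)\le C\sqrt{NK_\tau}.$$
Moving one subject changes $\sum_g\sqrt{n_g}$ by at most one. McDiarmid's inequality gives, with probability at least $1-e^{-x}$,
$$\sum_g\sqrt{n_g}\le C\sqrt{NK_\tau}+\sqrt{Nx}.\tag{7}$$

**Step 2: Pooling.** Condition on the data up to time $T-2w-2$. This fixes the bins, and the pooling block starts at time $T-2w$.

For a non-empty cube $g$, let $\epsilon_g$ be the distance from its pooled estimate to $\vartheta_g$. Let $Y_g\ge0$ be the variable of Lemma A.3(ii) for its members, the pooling block and $\vartheta=\vartheta_g$. The pooled estimate maximises the likelihood, so Lemma A.1 gives
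$$0\ge\tfrac\lambda2n_gw\epsilon_g^2-2L^2w\epsilon_g\sum_{i:g(i)=g}H_i-Y_g .$$
Solving this inequality,
$$n_g\epsilon_g\le\frac{4L^2}\lambda\sum_{i:g(i)=g}H_i+\sqrt{\frac{2n_gY_g}{\lambda w}} .$$
The $\sqrt{Y_g}$ are conditionally independent, with sub-Gaussian norms at most $C$. Hence, with probability at least $1-e^{-x}$,
$$\sum_g\sqrt{n_gY_g}\le C\sum_g\sqrt{n_g}+C\sqrt{Nx}.$$
Now $N\mathcal L\le\sum_iH_i+\sum_gn_g\epsilon_g$. Together with (6) and (7), this gives
$$\mathcal L\le C\Big\{\Psi+\sqrt{\frac{K_\tau+x}{Nw}}\Big\}\tag{8}$$
with probability at least $1-3e^{-x}\ge1-3\delta/8$.

**Step 3: Window selection.** For candidate windows $u<u'$, both vectors of estimates are determined by the data up to time $T-u-1$. Condition on these data. Let $\bar V(u,u')$ be $V(u,u')$ with each $\ell_{i,t}$ replaced by $\bar\ell_{i,t}$.

By Lemma A.2(i), $|V(u,u')-\bar V(u,u')|\le\zeta_u$ except with probability $2e^{-x_u}$. There are at most $\iota_u$ candidates above $u$. By (1), these bounds hold simultaneously with probability at least $1-\delta/2$.

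Suppose that a candidate $u$ beats the window $w$ of Steps 1 and 2. This comparison uses only ages at most $w\le\tau$, so Lemma A.1 applies with $\theta=\hat\theta_i^w$. There are two cases.

- If $u>w$, then $2\zeta_w\ge\bar V(w,u)\ge\lambda D(w,u)-2L^2\mathcal L$.
- If $u<w$, then $V(u,w)>\zeta_u$, and so $0>-\bar V(u,w)\ge\lambda D(w,u)-2L^2\mathcal L$.

Hence $F(w)\le2(L^2\mathcal L+\zeta_w)/\lambda$.

If $\hat w$ beats $w$, then $D(\hat w,w)\le F(w)$. If $w$ beats $\hat w$, then $D(\hat w,w)\le F(\hat w)\le F(w)$. In both cases, and also when $\hat w=w$,
$$\frac1N\sum_i\|\hat\theta_i^{\hat w}-\theta_i\|\le\mathcal L+F(w)\le C(\mathcal L+\zeta_w).$$
The theorem follows from (8), the bound $w\ge\tau/8$ and Lemma A.4. $\square$

### A.5 Proof of Theorem 4

In a sign environment, the variables $A_{i,t-1}S_{i,t}$ are sufficient. They are independent signs whose means are the parameters in force. By Lemma A.1, the divergence between two environments is at most twice the sum of their squared parameter differences. Parameters not specified below are zero.

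We use two facts. First, if $P(E)\ge1-\delta$ and $P'(E)\le\delta/M$ with $M\ge1$, the data-processing inequality gives
$$\mathrm{KL}(P\|P')\ge(1-\delta)\log(M/\delta)-\log2\ge\tfrac12\log(M/\delta).\tag{9}$$

Second, under the policy returned for subject $i$, write $\mathbb E(A\mid S)=u_i+u_i'S$, where $|u_i'|\le1$. Let $\hat\sigma_i=1$ if $u_i\ge0$, and $\hat\sigma_i=-1$ otherwise. Given the data, every future state has mean in $[-1/2,1/2]$. If $\theta_iu_i\le0$, the expected reward per step is therefore at most $R_{\max}|\theta_i|/2$, whereas the optimum is $R_{\max}|\theta_i|$. Thus
$$\mathrm{Reg}_i\ge\frac{R_{\max}|\theta_i|}{2(1-\gamma)}\,\mathbf 1\{\hat\sigma_i\ne\operatorname{sign}\theta_i\}.\tag{10}$$

**Part (a).** Under $P_0$, give $M=\lceil N/2\rceil$ subjects the parameter $s/2$, and the others $-s/2$, at ages up to $\tau$. Under $P_j$, $1\le j\le M$, move the $j$th subject of the first group to the second.

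These partitions are distinct. Under $P_0$, the procedure therefore returns the partition of some $P_j$ with probability at most $\delta/M$. Since $\mathrm{KL}(P_j\|P_0)\le2\tau s^2$, the claim follows from (9).

**Part (b).** The two success events are disjoint, and the divergence is at most $2N(2h+1)s^2$. Apply (9) with $M=1$.

**Part (c).** Let $\epsilon=\frac15\min\{1,\sqrt{\log(1/\delta)/(N\tau)}\}$. Under $P_\pm$, give all subjects the parameter $\pm\epsilon$ at ages up to $\tau$. The divergence is at most $8N\tau\epsilon^2<\frac12\log(1/\delta)$.

Apply (9) to $E=\{\sum_i\hat\sigma_i>0\}$. In one of the two environments, at least half of the signs are wrong with probability greater than $\delta$. By (10), the regret is then at least $R_{\max}\epsilon/\{4(1-\gamma)\}$.

For the second term, draw the $\theta_i$ independently and uniformly from $\{\pm s/2\}$, and use them at ages up to $\tau$. The posterior is a product measure. The number of wrong signs therefore stochastically dominates that of the Bayes rule, which is $\mathrm{Binomial}(N,q)$. By the Bretagnolle–Huber inequality, $q\ge\frac14e^{-2\tau s^2}$.

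- If $Nq\ge1$, this variable is at least $\lfloor Nq\rfloor\ge Nq/2$ with probability at least $1/2$. For some fixed assignment, (10) then gives $\mathrm{Reg}\ge R_{\max}sq/\{8(1-\gamma)\}$ with probability at least $1/2$.
- If $Nq<1$, then $se^{-2\tau s^2}\le2se^{-\tau s^2}/\sqrt N\le(N\tau)^{-1/2}$, and the first bound suffices.

The larger of the two terms in (c) is at least half their sum, which proves the claim.

**Part (d).** Put $q=m/(8N)$ and $\epsilon^2=\min(m/\sqrt N,w)/(256Nw)$. Then
$$N\epsilon^2\le\frac1{256},\qquad\frac{w\epsilon^2}q\le\frac1{32\sqrt N},\qquad\frac{w\epsilon^2}{q^2}\le\frac14 .$$
Let $\vartheta_1,\dots,\vartheta_N$ be independent. Each equals $\epsilon$ with probability $1-q$, and $-(1-q)\epsilon/q$ otherwise. Thus $\mathbb E\vartheta_i=0$, $\mathbb E\vartheta_i^2\le\epsilon^2/q$ and $w\vartheta_i^2\le1/4$. In particular, $\vartheta_i\in\Theta$.

Under the mixture $P_+$, subject $i$ has parameter $\epsilon$ at age 1 and $\vartheta_i$ at ages $2,\dots,w$. Define $P_-$ by reversing all signs, and let $P_0$ have all parameters zero. With $\vartheta,\vartheta'$ independent copies of $\vartheta_i$,
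$$1+\chi^2(P_\pm\|P_0)=\big\{(1+\epsilon^2)\,\mathbb E(1+\vartheta\vartheta')^{w-1}\big\}^N\le\exp\{N\epsilon^2+N(w\epsilon^2/q)^2\}<1+\tfrac1{64}.$$
Here we used $\mathbb E\vartheta\vartheta'=0$ and $e^z\le1+z+z^2$ for $|z|\le1$. The total variation distance between $P_+$ and $P_-$ is therefore at most $1/8$.

Under one of these mixtures, at least half of the $\hat\sigma_i$ are wrong with probability at least $7/16$. By Markov's inequality, more than $m$ of the $\vartheta_i$ differ from $\epsilon$ with probability at most $1/8$. Hence, for some realisation with at most $m$ such subjects, at least half of the signs are wrong with probability at least $5/16$. Inequality (10) completes the proof. $\square$

**The need for $w_0$ or $K$.** Let $N\ge4$ and $s=N^{-1/2}$. In one environment, two clusters have parameters $\pm s/2$ at all ages. A second environment differs only in that every parameter is zero at age 1, so it has a single cluster.

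In the first environment $\tau_{\min}s_{cl}^2=T/N$, which can be arbitrarily large. In the second it is infinite. Yet the divergence between them is at most $1/2$. By (9), no procedure recovers the clusters in both with probability at least $7/8$.
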